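# Covariance Filtering under Random Assignment: A Short Proof by Conditioning and Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance-filter theorem of Hounyo and Hwang (2026) computes the gap between the first-order sampling variance of a least-squares coefficient on a randomized regressor and the variance targeted by iid resampling. It also shows that the oracle bootstrap variance converges to that target. This note proves the whole theorem, under its original assumptions, in less than a page. Given the latent variables, the scores are independent. Factorizing the expectation of two scores gives all the exact identities, and factorizing one exponential gives the convergence. The second step works because squared scores are nonnegative: the lower tail of their sum is easy to bound, and centering then controls the upper tail. No von Bahr–Esseen inequality, truncation, or localization is needed. The companion impossibility theorem for marginal resampling is proved without a central limit theorem or a linearization.

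## 1 Introduction

Independent assignment removes part of the cross-unit covariance of a regression score, whereas independent resampling removes all of it. Hounyo and Hwang (2026) (hereafter HH) determine the difference. Suppose the error is $\varepsilon_i=\lambda(D_i)'e_i$, with iid assignments $D_i$ independent of the latent vectors $e_i$, and put $\mu_A=E[(D_i-ED_i)\lambda(D_i)]$. Their main result, Theorem 4.2, relates the bootstrap target $V_n^\#$ to the first-order sampling variance $V_n$ by

$$
\boxed{V_n^\#-V_n=-\frac{1}{n\sigma_D^{4}}\sum_{i\ne j}\operatorname{Cov}(\mu_A'e_i,\mu_A'e_j).}
$$

The same theorem asserts that the oracle bootstrap variance is consistent for $V_n^\#$. The analytic work lies in this second assertion. Only $2+\delta$ moments of the assignment are assumed, so a squared score may have infinite variance. The corresponding empirical moment of the latent vectors is bounded only in probability.

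HH meet the first difficulty with a conditional form of the inequality of von Bahr and Esseen (1965) and a bound on centered fractional moments. They meet the second by restricting to a high-probability event, applying a conditional Markov inequality, and taking an iterated limit.

The proof below replaces these steps with one calculation. For a centered sum $U$ of independent nonnegative variables, $E\exp(-U)$ is finite however heavy the upper tails are, and it factorizes. This bounds the negative part of $U$. The positive part has the same mean, so it needs no estimate of its own. Dividing by a suitable function of the latent vectors at the outset makes the bound an absolute constant, which removes the need to localize.

**Scope of the result.** Theorem 3.2 contains every conclusion of HH's Theorem 4.2, including the law of large numbers that they state separately as Lemma 4.1. Its entire proof is Appendix A. The note also covers their binary-treatment identity (Corollary 5.1) and the other result named in their title, the limit of marginal resampling (Theorem 4.7). No result of HH is used. Their minimality, pairs-bootstrap, and dependence-correction theorems are not revisited.

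**Relation to earlier variance formulas and tail bounds.** The model is due to Chetverikov, Hahn, Liao, and Santos (2023). Their Section 2.2 already contains the factorization of off-diagonal score moments and the binary variance formula, and their Theorem 2 uses the two-term variance decomposition. The algebra below is their calculation with the diagonal included, and I claim no novelty for it. Conditioning on potential outcomes goes back to Neyman (1923). Ding, Lei, Zhang, and Zhou (2026) study the choice between conditioning on errors and conditioning on regressors, and Zhang, Ding, Zhou, and Wang (2024) normalize by the length of the error vector.

Laws of large numbers for weighted independent sums are classical (Jamison, Orey, and Pruitt, 1965). The Laplace-transform bound for the lower tail of a nonnegative sum is also known: Maurer (2003) gives it under second moments. Related exponential bounds with fractional powers appear in robust mean estimation (Chen, Jin, Li, and Xu, 2021, following Catoni, 2012). The contribution here is to combine that device with centering and a latent normalization, so that it does all the analytic work in the covariance-filter theorem.

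Section 2 fixes notation, Section 3 states the theorem, and Section 4 treats binary assignment. The proofs follow in the Appendix.

## 2 Setup and variance targets

All objects may depend on $n$, and this index is usually omitted. In row $n$, the assignments $D_1,\dots,D_n$ are iid with mean $\mu_D$ and variance $\sigma_D^2\in(0,\infty)$. The assignment vector is independent of the latent array $e=(e_1,\dots,e_n)$. The vectors $e_i\in\mathbb R^L$ have mean zero and may be arbitrarily dependent, and $L$ is fixed. Set

$$
\varepsilon_i=\lambda(D_i)'e_i,\qquad A_i=(D_i-\mu_D)\lambda(D_i),\qquad \mu_A=EA_i,\qquad \psi_i=(D_i-\mu_D)\varepsilon_i=A_i'e_i .
$$

Assume $E\|A_i\|^2<\infty$ and $E\|e_i\|^2<\infty$. By independence, the score $\psi_i$ is then square integrable with mean zero. For asymptotic statements, these conditions need hold only for large $n$.

The leading term of the normalized ordinary least squares (OLS) estimation error is $\sigma_D^{-2}n^{-1/2}\sum_i\psi_i$. Its variance, the iid bootstrap target, and the oracle bootstrap variance are

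$$
V_n=\frac{\operatorname{Var}(\sum_i\psi_i)}{n\sigma_D^4},\qquad
V_n^\#=\frac{\sum_iE\psi_i^2}{n\sigma_D^4},\qquad
\widehat V_{n,o}^\#=\frac{\sum_i\psi_i^2}{n\sigma_D^4}.
$$

In the notation of HH, let

$$
\sigma_{e,1,n}^2=\frac1n\sum_iE[\{(A_i-\mu_A)'e_i\}^2],\qquad
\sigma_{\mu,0,n}^2=\frac1n\sum_i\operatorname{Var}(\mu_A'e_i),
$$

$$
\Delta_{A,n}=\frac1n\sum_{i\ne j}\operatorname{Cov}(\mu_A'e_i,\mu_A'e_j),\qquad
\Omega_{e,n}=\frac1n\operatorname{Var}\Big(\sum_ie_i\Big),\qquad
\Omega_{e,0,n}=\frac1n\sum_i\operatorname{Var}(e_i).
$$

Write $E_e$ for expectation given $e$. By Fubini's theorem, $E_e$ integrates over the assignments with $e$ held fixed. In particular, variables of the form $f_i(D_i,e)$ are independent across $i$ given $e$.

The next assumption lists the hypotheses of HH's Lemma 4.1. It is needed only for consistency. Matrices carry the operator norm; the choice of norm is immaterial for fixed $L$.

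**Assumption 2.1 (Moments and latent averages).** For some $\delta\in(0,2]$,

$$
\sup_nE|D_1-\mu_D|^{2+\delta}<\infty,\qquad
\sup_n\sup_{d\in\operatorname{supp}(D_1)}\|\lambda(d)\|<\infty,
$$

$$
\frac1n\sum_i\|e_i\|^{2+\delta}=O_p(1),\qquad
G_n:=\frac1n\sum_i\{e_ie_i'-E[e_ie_i']\}=o_p(1).
$$

## 3 What random assignment leaves behind: the covariance filter

**Lemma 3.1 (Normalized squared-score bound).** Let $r\in(1,2]$, suppose $\kappa=E\|A_1\|^{2r}<\infty$, and define

$$
t_n=\Big(1+\kappa\sum_i\|e_i\|^{2r}\Big)^{1/r},\qquad
U_n=\frac1{t_n}\sum_i(\psi_i^2-E_e\psi_i^2).
$$

Then $E|U_n|\le2$.

**Theorem 3.2 (Covariance filter; HH, Theorem 4.2).** Consider the model of Section 2.

(a) The following equalities hold exactly:

$$
\sigma_D^4V_n^\#=\sigma_{e,1,n}^2+\sigma_{\mu,0,n}^2,\qquad
\sigma_D^4V_n=\sigma_{e,1,n}^2+\operatorname{Var}\Big(n^{-1/2}\sum_i\mu_A'e_i\Big),\tag{1}
$$

$$
\boxed{V_n^\#-V_n=-\sigma_D^{-4}\Delta_{A,n},}\qquad
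\Delta_{A,n}=\mu_A'(\Omega_{e,n}-\Omega_{e,0,n})\mu_A.\tag{2}
$$

(b) Under Assumption 2.1,

$$
\boxed{\sigma_D^4\,|\widehat V_{n,o}^\#-V_n^\#|\le O_p(n^{-\delta/(2+\delta)})+E\|A_1\|^2\,\|G_n\|=o_p(1).}\tag{3}
$$

In particular, $\widehat V_{n,o}^\#-V_n^\#=o_p(1)$ whenever $\inf_n\sigma_D^2>0$.

**Remark 3.3 (The shorter proof loses nothing in the rate).** The rate in (3) is the one HH obtain from the von Bahr–Esseen inequality, and it cannot be improved. Take $L=1$, $\lambda\equiv1$, and $D_i\sim\operatorname{Bernoulli}(1/3)$. Let $e_1=\pm n^{1/(2+\delta)}$ with a fair random sign, and let all other $e_i$ vanish. Assumption 2.1 holds with $G_n=0$. The left side of (3) equals $n^{-\delta/(2+\delta)}|A_1^2-2/9|$, and $|A_1^2-2/9|\ge1/9$.

**Remark 3.4 (Which hypotheses are used).** The first line of Assumption 2.1 enters only through $\sup_nE\|A_1\|^{2+\delta}<\infty$. Any loading with that property is allowed, bounded or not. No constant in the proof depends on $L$, so $L$ may grow with $n$ if the condition on $G_n$ is read in operator norm.

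## 4 Binary treatment and the limit of marginal information

Let $D_i\sim\operatorname{Bernoulli}(p)$ be iid, where $p\in(0,1)$ may vary with $n$, and let $Y_i=Y_i(0)+D_i\tau_i$. Suppose the potential-outcome array is square integrable and independent of assignment, with $EY_i(0)=\alpha$ and $E\tau_i=\beta$ for all $i$. Regressing $Y_i$ on an intercept and $D_i$ gives the model of Section 2, with $\lambda(d)=(1,d)'$ and $e_i=(Y_i(0)-\alpha,\tau_i-\beta)'$.

**Corollary 4.1 (Treatment-effect form of the filter; HH, Corollary 5.1).** Let $\Delta_{\tau,n}=n^{-1}\sum_{i\ne j}\operatorname{Cov}(\tau_i,\tau_j)$. Then $\Delta_{A,n}=\sigma_D^4\Delta_{\tau,n}$ and

$$
\boxed{V_n^\#-V_n=-\Delta_{\tau,n}.}
$$

If $V_n>0$, the relative gap $1-V_n^\#/V_n$ therefore equals $\Delta_{\tau,n}/V_n$.

The law of a single observation does not determine this gap. To state the consequence, let $\widehat\beta$ be the OLS slope, set to a fixed value when all assignments coincide. Let $P^*$ and $E^*$ be conditional on the sample. Three definitions are needed.

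- An estimator $\widehat V_n$ is *asymptotically marginal* on a set of designs if there are deterministic functionals $\nu_n$ such that $\widehat V_n-\nu_n(\mathcal L(D_i,Y_i))\to_p0$ under each design.
- A bootstrap statistic $T_n^*$ is *first-order valid* if $\sup_x|P^*(T_n^*\le x)-P\{\sqrt n(\widehat\beta-\beta)\le x\}|\to_p0$.
- It is *conditionally uniformly square integrable* if $Z_n^*=T_n^*/V_n^{1/2}$ satisfies, for every $\epsilon>0$,

$$
\lim_{M\to\infty}\limsup_{n\to\infty}P\big(E^*[(Z_n^*)^2\mathbf 1\{|Z_n^*|>M\}]>\epsilon\big)=0.
$$

**Theorem 4.2 (Marginal information is insufficient; HH, Theorem 4.7).** Fix $p,\theta\in(0,1)$. Let the variables $D_i\sim\operatorname{Bernoulli}(p)$, $u_i\sim N(0,\sigma_u^2)$, and $\eta_i\sim N(0,1)$ all be independent. Define two designs by

$$
\tau_i^\pm=\eta_i\pm\theta\eta_{i-1},\qquad Y_i^\pm=u_i+D_i\tau_i^\pm .
$$

(i) The law of $(D_i,Y_i^\pm)$ does not depend on the sign. In each design $\beta=0$, and the score is stationary and one-dependent.

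(ii) Both designs have the bootstrap target

$$
V^\#=\frac{\sigma_u^2}{p(1-p)}+\frac{1+\theta^2}{p},
$$

whereas $V_n^\pm-V^\#=\Delta_{\tau,n}^\pm=\pm2\theta(1-1/n)$. Thus $V_n^+-V_n^-=4\theta(1-1/n)$.

(iii) In each design, $\sqrt n\,\widehat\beta/(V_n^\pm)^{1/2}\to_dN(0,1)$.

(iv) No asymptotically marginal estimator satisfies $\widehat V_n/V_n^\pm\to_p1$ under both designs.

(v) Suppose $T_n^*$ is first-order valid under both designs, and is either conditionally centered Gaussian or conditionally uniformly square integrable. Then $E^*[(T_n^*)^2]$ is not asymptotically marginal.

HH prove (iii) by linearizing OLS and invoking the central limit theorem for $m$-dependent sequences. Both steps can be avoided by conditioning on the assignments. The slope is then exactly Gaussian, and one formula for its variance gives (ii) and (iii) together.

## 5 Conclusion

Both halves of the covariance-filter theorem come from the independence of the scores given the latent array. The exact identities are the diagonal sum and the full sum of one second-moment formula. Consistency follows from a lower-tail bound, because the summands are nonnegative and their sum is centered. In the Gaussian example behind the information limit, conditioning on the assignments instead reduces the sampling theory to the convergence of two Bernoulli averages.

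## Appendix A. Proofs for the covariance filter

### A.1 Proof of Lemma 3.1

Put $X_i=\psi_i^2/t_n$, so that $U_n=\sum_i(X_i-E_eX_i)$. Given $e$, the $X_i$ are independent and nonnegative. Moreover $\sum_iE_eX_i^r\le1$, because $E_e|\psi_i|^{2r}\le\kappa\|e_i\|^{2r}$.

For $x\ge0$ we have $\exp(-x)-1+x\le\min(x,x^2)\le x^r$. Hence

$$
E_e\exp(-X_i)\le1-E_eX_i+E_eX_i^r\le\exp(-E_eX_i+E_eX_i^r).
$$

Multiplying over $i$ gives $E_e\exp(-U_n)\le\exp(1)$. Since $EU_n=0$ and $\max(y,0)\le\exp(y-1)$ for all real $y$,

$$
E|U_n|=2E\max(-U_n,0)\le2E\exp(-U_n-1)\le2.\qquad\blacksquare
$$

### A.2 Proof of Theorem 3.2

**Part (a).** Given $e$, the scores are independent with means $\mu_A'e_i$, and $\psi_i-\mu_A'e_i=(A_i-\mu_A)'e_i$. Therefore

$$
E_e[\psi_i\psi_j]=(\mu_A'e_i)(\mu_A'e_j)+\mathbf 1\{i=j\}\,E_e[\{(A_i-\mu_A)'e_i\}^2].
$$

Take expectations and divide by $n$, recalling that $\psi_i$ and $e_i$ have mean zero. Summing over $i=j$ gives the first equality in (1), and summing over all pairs gives the second. Summing over $i\ne j$ gives $\sigma_D^4(V_n-V_n^\#)=\Delta_{A,n}$. The matrix form in (2) holds because $\Omega_{e,n}-\Omega_{e,0,n}=n^{-1}\sum_{i\ne j}E[e_ie_j']$.

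**Part (b).** Take $r=1+\delta/2$. Under Assumption 2.1, $\kappa$ and $E\|A_1\|^2$ are bounded in $n$, and $t_n=O_p(n^{1/r})$. Since $\psi_i^2=A_i'e_ie_i'A_i$, and the $A_i$ have a common law and are independent of $e$,

$$
\sigma_D^4(\widehat V_{n,o}^\#-V_n^\#)
=\frac{t_n}{n}U_n+\frac1n\sum_i(E_e\psi_i^2-E\psi_i^2)
=\frac{t_n}{n}U_n+E_e[A_1'G_nA_1].
$$

Lemma 3.1 and Markov's inequality give $U_n=O_p(1)$. The first term is thus $O_p(n^{1/r-1})=O_p(n^{-\delta/(2+\delta)})$. The second is at most $E\|A_1\|^2\,\|G_n\|$ in absolute value. This proves (3), and division by $\sigma_D^4$ gives the last assertion. $\blacksquare$

## Appendix B. Proofs for binary treatment

### B.1 Proof of Corollary 4.1

Here $\mu_A=E[(D_i-p)(1,D_i)']=(0,\sigma_D^2)'$, so $\mu_A'e_i=\sigma_D^2(\tau_i-\beta)$. Substitute this into (2). $\blacksquare$

### B.2 Proof of Theorem 4.2

**Part (i).** Fix a design. Given $D=(D_1,\dots,D_n)$, the outcome vector is centered Gaussian with

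$$
\operatorname{Var}(Y_i\mid D)=\sigma_u^2+(1+\theta^2)D_i,\qquad
\operatorname{Cov}(Y_i,Y_{i+1}\mid D)=\pm\theta D_iD_{i+1},
$$

and zero covariance at longer lags. So the law of $(D_i,Y_i)$ is free of the sign, and $\alpha=\beta=0$. The score $\psi_i=(D_i-p)Y_i$ is a fixed function of $(D_i,u_i,\eta_i,\eta_{i-1})$, hence stationary and one-dependent.

**Part (ii).** For $a\in(0,1)$, possibly depending on $D$, let

$$
S(a)=\frac1{\sqrt n}\sum_i\frac{D_i-a}{a(1-a)}\,Y_i .
$$

Then $S(p)$ is the leading statistic of Section 2. Also $S(\bar D)=\sqrt n\,\widehat\beta$ whenever the sample mean $\bar D$ lies in $(0,1)$. Given $D$, the law of $S(a)$ is exactly $N(0,v(a))$, where

$$
v(a)=\frac{\bar D(\sigma_u^2+1+\theta^2)}{a^2}+\frac{(1-\bar D)\sigma_u^2}{(1-a)^2}\pm\frac{2\theta}{a^2}\cdot\frac1n\sum_{i<n}D_iD_{i+1}.\tag{4}
$$

Thus $V_n^\pm=Ev(p)$. At $a=p$, the first two terms of (4) are the diagonal contribution, and their sum has mean $V^\#$. The last term has mean $\pm2\theta(1-1/n)$. This equals $\Delta_{\tau,n}^\pm$, since only adjacent effects are correlated, with covariance $\pm\theta$.

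**Part (iii).** The averages $\bar D$ and $n^{-1}\sum_{i<n}D_iD_{i+1}$ have variances at most $3/n$, so they converge in probability to $p$ and $p^2$. By (4), $v(\bar D)\to_pV^\#\pm2\theta$. This is also the limit of $V_n^\pm$, and it is positive because $V^\#>1+\theta^2>2\theta$. Hence, on an event whose probability tends to one,

$$
P\{\sqrt n\,\widehat\beta/(V_n^\pm)^{1/2}\le x\mid D\}=\Phi\Big(x\sqrt{V_n^\pm/v(\bar D)}\Big)\to_p\Phi(x),
$$

where $\Phi$ is the standard normal distribution function. Bounded convergence gives (iii).

**Part (iv).** By (i), the numbers $\nu_n(\mathcal L(D_i,Y_i))$ are the same in the two designs. Ratio consistency in both would make this one sequence converge to $V^\#+2\theta$ and to $V^\#-2\theta$, which is impossible.

**Part (v).** Distribution functions that converge pointwise to a continuous distribution function converge uniformly (Pólya's theorem). Validity and (iii) therefore give

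$$
d_n:=\sup_x|P^*(Z_n^*\le x)-\Phi(x)|\to_p0 .
$$

By (iv), it suffices to show that $s_n^2:=E^*[(Z_n^*)^2]\to_p1$ in each design.

In the Gaussian case, $|\Phi(1/s_n)-\Phi(1)|\le d_n$, with $\Phi(1/0)$ read as $1$. This forces $s_n\to_p1$.

In the uniformly square integrable case, let $Z\sim N(0,1)$. Applying the formula $\min(z^2,M^2)=\int_0^M2x\,\mathbf 1\{|z|>x\}\,dx$ to $Z_n^*$ and to $Z$ yields

$$
|s_n^2-1|\le2M^2d_n+E^*[(Z_n^*)^2\mathbf 1\{|Z_n^*|>M\}]+E[Z^2\mathbf 1\{|Z|>M\}].
$$

Let $n\to\infty$ and then $M\to\infty$. $\blacksquare$
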